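# The Minimax Winkler Score of Rolling-Origin Prediction Intervals under Local Stationarity and Slow Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rolling-origin conformal intervals are tuned and compared by their Winkler score, whereas their theory mostly concerns coverage. We determine how closely a sequential procedure can approach the average Winkler score of the oracle interval under Hölder-$\beta$ drift and strong mixing at rate $j^{-a}$. The minimax regret has the independent-data order $T^{-2\beta/(2\beta+1)}$ unless $a<1$ and $\beta>1/2$. In that region its order is
$$T^{-\beta(1+3a)/(2(a+\beta+a\beta))}.$$
The bounds match up to constants, except for a logarithm on the boundary between the two regimes. For $a<1$ the regret is polynomially smaller than the minimax squared error of estimating the oracle radius. A rolling quantile with a betting correction attains the rate. A second version attains it up to a logarithm without knowing $\beta$ or $a$. Both have long-run coverage on every bounded sequence of positive scores. Without the correction, the best rolling window is polynomially suboptimal for every finite $a$.

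## 1 Introduction

Rolling-origin conformal prediction (ROCP) surrounds a point forecast with an interval whose radius is an empirical quantile of the last $m$ absolute forecast errors. Halkiewicz (2026) studies its coverage when the error distribution drifts with Hölder exponent $\beta$ and the errors are strongly mixing, including the case of non-summable mixing coefficients. That paper selects the window and compares methods by the Winkler (1972) score. Its oracle inequality compares one rolling window with another, which leaves a basic question open. Under the same assumptions, how good can the Winkler score of any procedure be, and does a rolling window achieve it?

For independent errors, the excess Winkler score is comparable to the squared error of the estimated quantile. One might therefore expect slow mixing to damage the score as much as it damages estimation. We show that it does less damage, and none at all to the rate when $\beta<1/2$. A rolling quantile that is wrong by $u$ can be corrected during the next $m$ steps at an average cost of order $|u|/\sqrt m$, whatever the dependence. The mixing rate thus enters only one factor of a product. A matching lower bound shows that this product is the true cost.

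**Relation to existing work.** Barber and Pananjady (2026) and Zhai, Cheng and Wu (2026) analyse split conformal prediction for stationary dependent series. Han, Huang and Wang (2024) and Liang, Ren and Chen (2026) study training-conditional coverage for independent drifting data. Brock and Nagler (2026) give fast rates for weighted risk minimisation under drift and mixing. Deb and Mukherjee (2024) show that independent-data rates can survive long memory in batch learning over sufficiently complex classes. Ziemann and Tu (2022) show that mixing need only affect a burn-in period for least squares with martingale noise.

A second literature makes no stochastic assumptions. Online conformal methods run online learning on the pinball loss (Gibbs and Candès, 2021; Bhatnagar et al., 2023; Podkopaev, Xu and Lee, 2024). Against Hölder comparators, the adversarial rate for convex Lipschitz losses is $T^{-\min(\beta,1/2)}$ up to logarithms (Rakhlin and Sridharan, 2015; Liautaud, Gaillard and Wintenberger, 2025). Faster rates are known for curved losses (Gaillard and Gerchinovitz, 2015) and under a Bernstein condition on the law of the next loss (Koolen, Grünwald and van Erven, 2016). Neither applies here: the Winkler score is piecewise linear, and only the marginal laws are assumed regular. For $0<a<1$ and $\beta\ne1/2$, our rate is polynomially faster than both the adversarial rate and any rate obtainable by bounding the squared estimation error.

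Our procedures use coin betting (Orabona and Pál, 2016), the addition of online learners (Cutkosky, 2019), and their arrangement on a dyadic tree (Zhang, Cutkosky and Paschalidis, 2023; Liautaud, Gaillard and Wintenberger, 2025). The contributions are:

1. a three-term regret bound for a corrected rolling quantile (Theorem 4);
2. a matching lower bound for all procedures (Theorem 6);
3. a single process on which every uncorrected window is suboptimal (Theorem 7);
4. a pathwise oracle inequality giving adaptation to both drift and mixing (Theorem 8).

Section 2 describes the procedures, Section 3 gives the results and Section 4 concludes. Appendix A proves three auxiliary statements, and Appendix B proves the oracle inequality.

## 2 Rolling-origin prediction with a betting correction

### 2.1 The base method

Let $S_t=|Y_t-\hat Y_{t|t-1}|$, $1\le t\le T$, be the rolling-origin scores of an arbitrary forecasting model, with $T\ge9$. Put $p=1-\alpha\in(0,1)$. A *procedure* chooses a radius $\hat q_t\ge0$ from $S_1,\dots,S_{t-1}$ and possibly independent randomness. The Winkler score of $\hat Y_{t|t-1}\pm q$ is $(2/\alpha)\ell_t(q)$, where
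$$\ell_t(q)=\alpha q+(S_t-q)_+ .$$
As a function on $\mathbb R$, $\ell_t$ is convex, 1-Lipschitz and minimised at $S_t$. Moreover,
$$\ell_t(v)-\ell_t(u)=\int_u^v\xi_t(x)\,dx,\qquad \xi_t(x)=\mathbf 1\{S_t\le x\}-p. \tag{1}$$

For a power of two $n\le T$, let $\mathcal D_n$ be the family of integer intervals $\{in+1,\dots,(i+1)n\}$ that meet $[1,T]$. Write $\mathcal D=\bigcup_n\mathcal D_n$. Then $|\mathcal D_n|\le2T/n$ and $|\mathcal D|\le4T$. Every $I\in\mathcal D_n$ except the first has a *predecessor* $I^-\in\mathcal D_n$ immediately to its left.

Let $\hat F_J$ be the empirical distribution function of the scores in $J$. For real $u$, put
$$Q_J(u)=1\wedge\inf\{x\ge0:\hat F_J(x)\ge u\}.$$
For $x\in[0,1)$, we have $Q_J(u)\le x$ if and only if $\hat F_J(x)\ge u$.

Both procedures start from an *anchor* $\bar q_t\in[0,1]$ computed from earlier scores. To it they add the stakes of a family of bettors, indexed by a finite measure space with measure $\nu$. Bettor $i$ has a capital $V_{i,0}>0$, a fraction $\eta_i\in(0,1/2]$ and a feature $\phi_{i,t}\in[-1,1]$. The feature is known before $S_t$ and vanishes outside a fixed set of at most $n_i$ times. The update is
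$$\tilde q_t=\bar q_t+\int\eta_iV_{i,t-1}\phi_{i,t}\,d\nu(i),\qquad \hat q_t=\max(\tilde q_t,0),\qquad V_{i,t}=V_{i,t-1}\bigl(1-\eta_i\phi_{i,t}\xi_t(\tilde q_t)\bigr). \tag{2}$$
A bettor with a positive feature widens the interval and gains after a miss. We always include two *global bettors* of unit mass, with $\phi\equiv\pm1$, $V_0=1$ and $\eta=\sqrt{\log T/T}$.

The drift and noise scales of a window of length $n$ are
$$d_n=(n/T)^\beta,\qquad e_n=\begin{cases}n^{-a/(1+a)},&0\le a<1,\\ \sqrt{(1+\log n)/n},&a=1,\\ n^{-1/2},&a>1.\end{cases}$$

**Algorithm 1 (Corrected ROCP).** *Input:* $\beta$, $a$ and powers of two $k\le m\le T$.

1. **[Anchor]** For $t\in I\in\mathcal D_m$, set $\bar q_t=Q_{I^-}(p)$. On the first such interval set $\bar q_t=0$.
2. **[Scales]** Set $\sigma_I=d_{|I|}$ if $k\le|I|<m$. Set $\sigma_I=d_m+e_m$ if $|I|=m$, except that $\sigma_{[1,m]}=1$.
3. **[Bettors]** Give each of these intervals two bettors of unit mass, with features $\pm\mathbf 1_I(t)$, fraction $\eta=1/(2\sqrt{|I|})$ and capital $\sigma_I/\eta$.
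4. **[Interval]** Run (2) and report $\hat Y_{t|t-1}\pm\hat q_t$.

### 2.2 Tuning-free variant

The second procedure uses all window lengths at once. Its anchor is a version of the method of Lepski (1990) and of the confidence-interval rule of Goldenshluger and Nemirovski (1997).

**Algorithm 2 (Adaptive corrected ROCP).**

1. **[Bands]** Put $\gamma_n=9\sqrt{\log T/n}$. For each $I\in\mathcal D_n$ with a predecessor, set $B_I=[Q_{I^-}(p-\gamma_n),\,Q_{I^-}(p+\gamma_n)]$.
2. **[Anchor]** Starting from $0$, project successively onto the bands $B_I$ with $I\ni t$, from the longest $I$ to the shortest. Call the result $\bar q_t$.
3. **[Bettors]** For each $I\in\mathcal D$ and $x\in[0,1)$, take four bettors with features
$$\pm\mathbf 1_I(t),\qquad \mathbf 1_I(t)\bigl(b-\mathbf 1\{\bar q_t>x\}\bigr),\quad b\in\{0,1\}.$$
Each has capital $1/T$ and fraction $\min\{1/2,\sqrt{\log T/|I|}\}$. Use Lebesgue measure in $x$ and counting measure in the other indices.
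4. **[Interval]** Run (2) and report $\hat Y_{t|t-1}\pm\hat q_t$.

### 2.3 Practical implementation

**Computation.** Algorithm 1 has $O(\log T)$ active bettors at each time. In Algorithm 2, wealth is a step function of $x$ with jumps at past anchors, so (2) can be evaluated exactly in $O(t\log T)$ operations.

**Units.** The truncation at $1$ means that scores are measured in units of a known upper bound on the oracle radii. The scores themselves need not be bounded.

**Longer horizons.** At a fixed horizon $h$, run a separate copy on each residue class modulo $h$. Each subsequence satisfies the assumptions below with adjusted constants. Delaying observations cannot weaken a lower bound, so the minimax rates are unchanged.

### 2.4 Oracle benchmark

Let $F_t$ be the marginal distribution function of $S_t$ and $q_t$ its $p$-quantile. This is the radius that ROCP tries to estimate, and it minimises the expected Winkler score among deterministic radii. The *regret* of a procedure is
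$$\operatorname{Reg}_T(\hat q)=\frac1T\sum_{t=1}^T\mathbb E\bigl[\ell_t(\hat q_t)-\ell_t(q_t)\bigr].$$

**Remark 1 (Scope).** The regret is a time average, as in a rolling-origin evaluation. Its benchmark is the marginal quantile, so it can be negative on a predictable process. We make no claim about a single prescribed origin or about the conditional quantile.

## 3 Main results

### 3.1 Assumptions

We impose the drift, mixing and regularity conditions of Halkiewicz (2026) directly on the observed scores, which are taken to be integrable. No condition on the accuracy of the forecasting model is then needed.

**Assumption 1 (Local stationarity).** For some $\beta\in(0,1]$ and all $s,t$,
$$\sup_x|F_t(x)-F_s(x)|\le L(|t-s|/T)^\beta .$$

We exclude $\beta>1$ because summing consecutive increments would force the total drift to vanish as $T\to\infty$.

**Assumption 2 (Polynomial mixing).** For some $a\ge0$ and all $j\ge1$, $\alpha_S(j)\le Kj^{-a}$. Here $\alpha_S(j)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $t$, $A\in\sigma(S_s:s\le t)$ and $B\in\sigma(S_s:s\ge t+j)$.

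**Assumption 3 (Quantile regularity).** Each $q_t$ lies in $[0,1]$, and for $x\in[0,1]$,
$$\underline f\,|x-q_t|\le|F_t(x)-p|\le\bar f\,|x-q_t| .$$

These inequalities hold, with adjusted constants, if the densities are bounded above and below on a neighbourhood of $q_t$ of fixed size.

Fix $L>0$, $K\ge1$, $0<\underline f\le1/2$ and $\bar f\ge2$, and let $\mathcal P_T(\beta,a)$ be the class of laws satisfying the three assumptions. For $a=0$ the dependence is unrestricted. Constants $c,C>0$ depend only on $\alpha,\beta,a,L,K,\underline f,\bar f$.

The assumptions and (1) give, for deterministic $v\in[0,1]$,
$$|q_t-q_s|\le\frac{L}{\underline f}\Bigl(\frac{|t-s|}T\Bigr)^\beta,\qquad \mathbb E[\ell_t(v)-\ell_t(q_t)]\le\frac{\bar f}2(v-q_t)^2. \tag{3}$$

### 3.2 The anchor and the correction

The upper bounds use mixing only through the following estimate. It controls slightly more than the first moment of the anchor's error, which is all the correction requires.

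**Lemma 1 (Error of a rolling quantile).** *Let $I\in\mathcal D_n$ have a predecessor, and let $\gamma\ge0$. Put $X=\max_\pm|Q_{I^-}(p\pm\gamma)-q_{\min I}|$ and $\sigma=e_n+d_n+\gamma$. On $\mathcal P_T(\beta,a)$,*
$$\mathbb E\bigl[X\bigl(1+\log_+(X/\sigma)\bigr)\bigr]\le C\sigma .$$

The next statement is the standard duality between wealth and regret, in the form we need.

**Lemma 2 (Betting inequality).** *Run (2) on any score sequence. Let $u_i\ge0$ be bounded and measurable in $i$, possibly depending on the whole sequence, and put $z_t=\bar q_t+\int u_i\phi_{i,t}\,d\nu$. Then*
$$\sum_{t=1}^T[\ell_t(\hat q_t)-\ell_t(z_t)]\le\int\Bigl[V_{i,0}+u_i\min\Bigl\{n_i,\ \eta_in_i+\frac1{\eta_i}\log_+\frac{u_i}{\eta_iV_{i,0}}\Bigr\}\Bigr]d\nu(i).$$

A bound on wealth also yields coverage, as in Podkopaev, Xu and Lee (2024) and Liu, Dobriban and Orabona (2026).

**Proposition 3 (Long-run coverage).** *For every sequence with $0<S_t\le T$, both algorithms satisfy*
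$$\Bigl|\frac1T\sum_{t=1}^T\mathbf 1\{S_t\le\hat q_t\}-(1-\alpha)\Bigr|\le C\sqrt{\frac{\log T}T}$$
*with a universal constant $C$.*

The three proofs are in Appendix A.

### 3.3 Regret decomposition

The bettors on the longest intervals repair the anchor. Those on shorter intervals follow the drift down to resolution $k$, and finer drift is left uncorrected. Each of these contributes one term. Sums over $n$ run over powers of two.

**Theorem 4 (Regret of corrected ROCP).** *On $\mathcal P_T(\beta,a)$, Algorithm 1 satisfies*
$$\operatorname{Reg}_T\le C\Biggl[\ \underbrace{\frac{e_m}{\sqrt m}}_{\text{(I) anchor noise}}+\underbrace{\sum_{k\le n\le m}\frac{d_n}{\sqrt n}}_{\text{(II) tracking}}+\underbrace{d_k^2}_{\text{(III) unresolved drift}}\Biggr]. \tag{4}$$

*Proof.* Let $v_t=q_{\min I}$ for $t\in I\in\mathcal D_k$. By (3), replacing $q_t$ by $v_t$ costs at most $Cd_k^2$, which is Term (III).

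For $|I|=m$, let $u_I$ be $q_{\min I}$ minus the value of the anchor on $I$. For $k\le|I|<m$, let $u_I=q_{\min I}-q_{\min I'}$, where $I'$ is the dyadic parent of $I$. Telescoping gives $v_t=\bar q_t+\sum_Iu_I\mathbf 1_I(t)$. Apply Lemma 2, assigning the coefficient $|u_I|$ to the bettor of the appropriate sign:
$$\sum_t[\ell_t(\hat q_t)-\ell_t(v_t)]\le2+\sum_I\sqrt{|I|}\Bigl(4\sigma_I+\frac{|u_I|}2+2|u_I|\log_+\frac{|u_I|}{\sigma_I}\Bigr).$$

The expectation of each bracket is at most $C\sigma_I$. For $|I|<m$ this follows from (3). For $I=[1,m]$ it follows from $|u_I|\le1$. For the other intervals of length $m$ it is Lemma 1 with $\gamma=0$.

Divide by $T$ and use $|\mathcal D_n|\le2T/n$. This gives Terms (I) and (II), plus $C\sqrt m/T$. The last quantity is at most $Cd_m/\sqrt m$ because $\beta\le1$. ∎

### 3.4 Optimal calibration window

Let $k_T$ be the largest power of two $n\le T$ with $d_n\le n^{-1/2}$, and let $m_T$ be the largest with $d_n\le e_n$. Since $e_n\ge n^{-1/2}$, we have $k_T\le m_T$. Maximality gives
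$$k_T\asymp T^{2\beta/(2\beta+1)},\qquad d_{m_T}\asymp e_{m_T}.$$
For $a>1$ the two lengths coincide, and for $a<1$,
$$m_T\asymp T^{\beta(1+a)/(a+\beta+a\beta)}.$$
Define
$$\rho_T=\sum_{k_T\le n\le m_T}\frac{d_n}{\sqrt n},\qquad r(\beta,a)=\begin{cases}\dfrac{\beta(1+3a)}{2(a+\beta+a\beta)},&a<1\text{ and }\beta>1/2,\\[2ex] \dfrac{2\beta}{2\beta+1},&\text{otherwise.}\end{cases}$$
The *boundary* is the set $\{a=1,\ \beta\ge1/2\}\cup\{\beta=1/2,\ a\le1\}$. The two expressions for $r$ agree there.

**Corollary 5 (Upper bound).** *With $k=k_T$ and $m=m_T$, Algorithm 1 has regret at most $C\rho_T$ on $\mathcal P_T(\beta,a)$. Off the boundary, $\rho_T\asymp T^{-r(\beta,a)}$. On it, $\rho_T\le CT^{-r(\beta,a)}\log T$.*

*Proof.* Terms (I) and (III) are at most constant multiples of the last and first summands of $\rho_T$. The summands $T^{-\beta}n^{\beta-1/2}$ form a geometric sequence.

If $a>1$ or $\beta<1/2$, the first summand dominates, and it has order $1/k_T$. If $\beta=1/2$, there are $O(\log T)$ summands equal to $T^{-1/2}$. If $\beta>1/2$, the last summand dominates, and it has order $e_{m_T}/\sqrt{m_T}$. For $a<1$ this equals $m_T^{-(1+3a)/(2+2a)}\asymp T^{-r(\beta,a)}$. For $a=1$ it is at most $\sqrt{1+\log T}/k_T$. ∎

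### 3.5 Minimax lower bound

Term (I) might appear to be an artefact of the method. To show that it is necessary, we use slow mixing to remove the curvature of the loss. Most of the time the scores avoid a small interval around $q_t$, and rare episodes fill this gap so that the marginal density stays regular. Inside the gap the loss is linear, with a slope of order $m^{-1/2}$ whose sign cannot be learned in $m$ steps.

The proof uses Assouad's scheme (Tsybakov, 2009). Hiding a parameter behind a small contaminating component is an idea from robust statistics (Huber, 1964). Here the construction must also prevent a procedure from recovering its losses during the rare episodes.

**Theorem 6 (Minimax lower bound).** *For all sufficiently large $T$,*
$$\inf_{\hat q}\ \sup_{\mathcal P_T(\beta,a)}\operatorname{Reg}_T(\hat q)\ge c\,T^{-r(\beta,a)} .$$
*Hence the minimax regret has exact order $T^{-r(\beta,a)}$ off the boundary. If $a<1$, every estimator $(\check q_t)$, even one using the whole sample, also satisfies*
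$$\sup_{\mathcal P_T(\beta,a)}\frac1T\sum_{t=1}^T\mathbb E(\check q_t-q_t)^2\ge c\,T^{-2a\beta/(a+\beta+a\beta)}. \tag{5}$$

*Proof.* *Step 1: The marginal laws.* Put $\kappa=\min(p,1-p)$. Take an even $n\le T$ and $\delta=c_1d_n$, where $0<c_1\le\min(L/4,\kappa/256)$. Let $\psi_t=(2/n)\operatorname{dist}(t,n\mathbb Z)$. This sequence lies in $[0,1]$ and has mean $1/2$ over each period.

Give each of the $\lfloor T/n\rfloor$ complete blocks of length $n$ a sign $\omega_i$. These blocks cover at least half of $[1,T]$. Set $q_t=p-\omega_i\delta\psi_t$ in block $i$, and $q_t=p$ after the last block. Let $F_t$ spread mass $p$ uniformly on $[0,q_t]$ and mass $1-p$ uniformly on $[q_t,1]$.

The density of $F_t$ lies between $(1+\delta/\kappa)^{-1}$ and $(1-\delta/\kappa)^{-1}$, hence in $[1/2,2]$. This gives Assumption 3. The quantile functions of $F_s$ and $F_t$ differ by at most $|q_t-q_s|$, so
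$$\sup_x|F_t(x)-F_s(x)|\le2|q_t-q_s|\le4\delta\min(1,|t-s|/n)\le L(|t-s|/T)^\beta .$$
This gives Assumption 1. Below, the signs are independent and uniform, and $P_+,P_-$ denote two laws that differ only in $\omega_i$.

*Step 2: Independent scores.* Take $n=k_T$ and independent $S_t\sim F_t$. The density bounds give $\operatorname{KL}(P_+\|P_-)\le Cn\delta^2\le Cc_1^2$. By Pinsker's inequality, $\operatorname{TV}(P_+,P_-)\le1/2$ for small $c_1$. For any statistic $y$ and any $t$ in block $i$,
$$\tfrac12\bigl[\mathbb E_+(y-q_t)^2+\mathbb E_-(y-q_t)^2\bigr]\ge\delta^2\psi_t^2\bigl(1-\operatorname{TV}(P_+,P_-)\bigr). \tag{6}$$
Since $\hat q_t$ is independent of $S_t$, (1) gives
$$\mathbb E[\ell_t(\hat q_t)-\ell_t(q_t)]\ge\tfrac14\mathbb E\bigl((\hat q_t\wedge1)-q_t\bigr)^2. \tag{7}$$
Averaging over times and signs gives regret at least $c\delta^2\asymp T^{-2\beta/(2\beta+1)}$. This bound holds for every $a$.

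*Step 3: Dependent scores with a gap.* Now let $a<1$ and $n=m_T$. Put
$$\varepsilon=c_2n^{-1/2},\qquad \pi=4\delta/\kappa\le1/64 .$$
Since $\delta\asymp n^{-a/(1+a)}$, we have $\varepsilon/\delta\to0$ and may assume $\varepsilon\le\delta/2$.

Call $[p-2\delta,p+2\delta]$ the *gap*. For $\omega=\pm1$, let $G_\omega$ spread mass $p+\omega\varepsilon$ uniformly on $[0,p-2\delta]$ and the remaining mass uniformly on $[p+2\delta,1]$. With $\lambda=\delta/\kappa$, its density on these two pieces lies between $1$ and $(1+\lambda)/(1-2\lambda)$. Because $(1-4\lambda)(1+\lambda)^2\le1-2\lambda$,
$$H_t=\frac{F_t-(1-\pi)G_{\omega_i}}{\pi}$$
is a distribution function for every $t$ in block $i$.

Let $M=\lfloor1/(32\pi)\rfloor$. Cut each block into at most $M$ consecutive *cells* of length at most $\lceil n/M\rceil$. Independently, declare each cell *rare* with probability $\pi$ and *common* otherwise. Given the cell types, draw the scores independently, from $H_t$ in rare cells and from $G_{\omega_i}$ in common cells. After the last block use independent uniform scores. Then $S_t\sim F_t$.

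*Step 4: Mixing and indistinguishability.* Consider the scores up to time $t$ and those from time $t+j$ onwards. They are independent unless one cell meets both ranges, which requires $j<n/M\le64\pi n$. In that case they are independent given the type of that cell, so the covariance of any two events is at most $\pi(1-\pi)$ in modulus. Since $\pi\le n^{-a/(1+a)}/64$,
$$j^a\alpha_S(j)\le64\pi^{1+a}n^a\le1 .$$
Thus Assumption 2 holds.

Now let $P_\pm$ be the joint laws of the cell types and the scores. Block $i$ contains a rare cell with probability at most $M\pi\le1/32$. Also, $\operatorname{KL}(G_+\|G_-)$ equals the divergence between Bernoulli laws with parameters $p\pm\varepsilon$, which is at most $C\varepsilon^2$. For small $c_2$,
$$\operatorname{TV}(P_+,P_-)\le\tfrac1{32}+\operatorname{TV}(G_+^{\otimes n},G_-^{\otimes n})\le\tfrac1{16}.$$
Together with (6), this proves (5).

*Step 5: The regret.* Fix $t$ in block $i$. Condition on the cell types, the earlier scores and the procedure's randomness. By (1), the expected excess loss is $\int_{q_t}^{\hat q_t}(H_t-p)$ if $t$ is rare, and $\int_{q_t}^{\hat q_t}(G_{\omega_i}-p)$ if $t$ is common.

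The function $\pi(H_t-p)$ is nondecreasing, and on the gap it equals $F_t-p-(1-\pi)\omega_i\varepsilon$. It therefore has modulus at most $\varepsilon$ at $q_t$ and slope at least $1/2$ on $[q_t-2\varepsilon,q_t+2\varepsilon]$. Its integral from $q_t$ to any point is at least $-\varepsilon^2$. The rare case, which has probability $\pi$, thus contributes at least $-\varepsilon^2$.

In the common case, let $y$ be the projection of $\hat q_t$ onto the gap. The function $G_{\omega_i}-p$ equals $\omega_i\varepsilon$ on the gap and has slope at least $1$ on the rest of $[0,1]$. Hence
$$\int_{q_t}^{\hat q_t}(G_{\omega_i}-p)\ge\omega_i\varepsilon(y-q_t)-\frac{\varepsilon^2}2=\varepsilon\delta\psi_t+\omega_i\varepsilon(y-p)-\frac{\varepsilon^2}2 .$$
The statistic $Z=(y-p)\mathbf 1\{t\text{ is common}\}$ lies in $[-2\delta,2\delta]$. By Step 4, $\frac12(\mathbb E_+Z-\mathbb E_-Z)\ge-\delta/8$. Averaged over the signs, the excess loss at time $t$ is therefore at least
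$$\varepsilon\delta\bigl((1-\pi)\psi_t-\tfrac18\bigr)-\tfrac32\varepsilon^2 .$$
For large $T$, the mean of this over a block is at least $\varepsilon\delta/4$. After the last block the excess loss is nonnegative by (7). Some choice of signs therefore gives regret at least
$$\varepsilon\delta/8\asymp T^{-\beta(1+3a)/(2(a+\beta+a\beta))}.$$
Combined with Step 2, this proves the theorem. ∎

**Remark 2 (Scoring is easier than estimation).** For every $a<1$, the exponent in (5) is strictly smaller than $r(\beta,a)$. In particular, when $a=0$ and $\beta<1/2$, the oracle radius has no uniformly consistent estimator. Its Winkler score can nevertheless be matched at the independent-data rate.

**Remark 3 (Arbitrary intervals).** The lower bound also covers intervals that are not centred at the forecast. Take $Y_t=\pm S_t$ with independent fair signs, and a zero forecast. The Winkler score is convex in the endpoints $(l,u)$ and invariant under $(y,l,u)\mapsto(-y,-u,-l)$. Recentring an interval at zero therefore cannot increase its expected score.

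### 3.6 The uncorrected rolling window

Let $\hat q_t^{(m)}$ be the empirical $p$-quantile of the last $\min(m,t-1)$ scores, with $\hat q^{(m)}_1=0$. Winkler cross-validation aims at the best value of $m$. We show that this target is itself suboptimal, even under summable mixing. An empirical quantile can be made to jump across a gap in the wrong direction at a fixed fraction of times, so it pays the full width of the gap.

**Theorem 7 (Every rolling window is suboptimal).** *Let $p=N_0/N$ be rational and $K\ge N^a$. For all sufficiently large $T$, there is a law in $\mathcal P_T(\beta,a)$ under which*
$$\min_{m\ge1}\operatorname{Reg}_T(\hat q^{(m)})\ge c\,T^{-2a\beta/(a+2\beta+2a\beta)}.$$
*This exponent is strictly smaller than $r(\beta,a)$ for all $a\ge0$ and $\beta\in(0,1]$.*

*Proof.* Put $\theta=a/(1+a)$, so that the exponent is $2\beta\theta/(2\beta+\theta)$. It is smaller than $2\beta/(2\beta+1)$ because $\theta<1$. When $a<1$ and $\beta>1/2$, it is at most $\theta<1/2\le r(\beta,a)$. This proves the last assertion.

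Let $n$ be the largest power of two with $n\le T/4$ and $d_n^2\le n^{-\theta}$. Then $d_n^2\asymp n^{-\theta}$ has the claimed order. Put $T_1=n\lfloor T/(2n)\rfloor$.

*Step 1: Construction.* Up to time $T_1$, use independent scores with the marginals from Step 1 of the previous proof, taking every $\omega_i=1$ and $\delta=c_1d_n$.

Divide the later times into groups of $N$, extending the last group beyond $T$ if necessary. In each group, independently, label a uniformly chosen set of $N_0$ times *low* and the others *high*. Separately, divide these times into cells of length $\tau=\lceil n^{1-\theta}\rceil$, each of which is independently *narrow* with probability $\pi=n^{-\theta}/4$. Given the cell types, draw $R_t$ independently, uniformly on $[0,\pi]$ in narrow cells and on $[\pi,1]$ otherwise. Set
$$S_t=p(1-R_t)\ \text{ at low times},\qquad S_t=p+(1-p)R_t\ \text{ at high times}.$$

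These scores are marginally uniform, so Assumptions 1 and 3 hold. For $j\ge N$, the argument in Step 4 above gives $\alpha_S(j)\le\pi\mathbf 1\{j<\tau\}\le j^{-a}$, since $a(1-\theta)=\theta$. The lags $j<N$ are covered by $K\ge N^a$.

*Step 2: No window gains at any time.* For $t\le T_1$, the expected excess loss is nonnegative by (7). For $t>T_1$, convexity bounds it below by
$$\mathbb E\bigl[\xi_t(p)(\hat q_t^{(m)}-p)\bigr]=p(1-p)\Bigl(\mathbb E[\hat q_t^{(m)}\mid t\text{ low}]-\mathbb E[\hat q_t^{(m)}\mid t\text{ high}]\Bigr). \tag{8}$$
To couple the two conditional laws, start with $t$ high. Choose a low time $t'$ uniformly from its group and exchange the labels of $t$ and $t'$, keeping all the $R_s$. The result has the law conditional on $t$ being low. No score before $t$ decreases, so (8) is nonnegative.

*Step 3: Short windows.* Let $m\le n$, and let $t>T_1+n$ be the second time in its group. The window consists of $t-1$, some number $g$ of complete groups, and the last $i<N$ times of an earlier group. Consider three independent events in the coupling.

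- The chosen time is $t'=t-1$. This has probability $1/(N-1)$.
- Exactly $\lceil p(i+1)\rceil-1$ of the $i$ earliest times are low. This number lies between $\max(0,i-N+N_0)$ and $\min(i,N_0)$, so the event has probability at least $2^{-N}$.
- The window meets no narrow cell. It meets at most $3n^\theta$ cells, so this has probability at least $1/4$.

On their intersection, the window contains $gN_0+\lceil p(i+1)\rceil=\lceil pm\rceil$ low times before the exchange and one fewer after it. The quantile moves from at most $p-p\pi$ to at least $p+(1-p)\pi$. Thus (8) is at least $c\pi$. There are at least $T/(4N)-1$ such times $t$.

*Step 4: Long windows.* Let $m>n$, and take $n<t\le T_1$ with $\psi_t\le1/64$. Such times form a fixed positive fraction of $[1,T]$. The window has length at least $n$, so the mean of $\psi_s$ over it is at least $1/4$.

At $x=p-\delta/32$, the density bounds give $F_s(x)\ge p+\delta\psi_s/2-\delta/16$. The window's empirical distribution function at $x$ therefore has mean at least $p+\delta/16$, and its variance is at most $1/(4n)$. Since $n\delta^2\to\infty$, Chebyshev's inequality gives
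$$\hat q_t^{(m)}\le x\le q_t-\delta/64$$
with probability at least $1/2$. By (7), the excess loss at $t$ is at least $c\delta^2$.

Every window thus has regret at least $c\min(\pi,\delta^2)\asymp n^{-\theta}$. ∎

Table 1 compares the rates in four cases.

**Table 1.** Exponents $r$ in the rate $T^{-r}$; larger is better. The adversarial column is the known rate quoted in Section 1.

| Regime | Best uncorrected window | Squared estimation error | Adversarial | Minimax regret |
|---|---|---|---|---|
| $\beta=1/4,\ a=0$ | $0$ | $0$ | $1/4$ | $1/3$ |
| $\beta=1,\ a=0$ | $0$ | $0$ | $1/2$ | $1/2$ |
| $\beta=1,\ a=1/2$ | $\le2/7$ | $\le1/2$ | $1/2$ | $5/8$ |
| $\beta=1,\ a=2$ | $\le1/2$ | $\le2/3$ | $1/2$ | $2/3$ |

### 3.7 Oracle inequality for the tuning-free variant

Lepski's method normally requires the correct noise level. Algorithm 2 uses bands of the width appropriate to independent data, and for $a<1$ these may miss $q_t$ much of the time.

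Such errors turn out to cost nothing. A band can be wrong only if, on the preceding interval, some competitor beat the oracle by a definite margin. The bettors collect that gain, and it pays for repairing the anchor. The resulting inequality involves no probability.

For a sequence $v_1,\dots,v_T\in[0,1]$, put $v_t=v_T$ for $t>T$, and write $\operatorname{osc}_Iv=\max_Iv-\min_Iv$. Let $D_I$ be the diameter of $B_I\cup\{v_t:t\in I^-\cup I\}$, with $D_I=1$ if $I$ has no predecessor.

**Theorem 8 (Oracle inequality and adaptation).** *For every score sequence, every such $v$ and every power of two $m\le T$, Algorithm 2 satisfies*
$$\sum_{t=1}^T[\ell_t(\hat q_t)-\ell_t(v_t)]\le18+3\sqrt{\log T}\Biggl(\sqrt m\sum_{I\in\mathcal D_m}D_I+\sum_{I\in\mathcal D,\ |I|\le m}\sqrt{2|I|}\,\operatorname{osc}_Iv\Biggr). \tag{9}$$
*Consequently, for all $\beta\in(0,1]$ and $a\ge0$ simultaneously,*
$$\sup_{\mathcal P_T(\beta,a)}\operatorname{Reg}_T(\hat q)\le C\rho_T\log T .$$

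*Proof.* Inequality (9) is proved in Appendix B. Apply it with $m=m_T$ and with $v_t=q_{\min I}$ for $t\in I\in\mathcal D_{k_T}$.

The oscillation of $v$ on $I$ is zero for $|I|\le k_T$ and at most $Cd_{|I|}$ otherwise. The second sum in (9) is therefore at most $CT\rho_T$. For $I\in\mathcal D_m$ with a predecessor, Lemma 1 and (3) give
$$\mathbb ED_I\le C(e_m+d_m+\gamma_m)\le Cd_m\sqrt{\log T}.$$
The first interval contributes $\sqrt m\le Td_m/\sqrt m$. So the expectation of the right side of (9) is at most $CT\rho_T\log T$. Finally, replacing $v_t$ by $q_t$ adds at most $Cd_{k_T}^2\le C\rho_T$ to the regret. ∎

## 4 Conclusion

Under local stationarity and polynomial mixing, dependence changes the exponent of the minimax Winkler regret exactly when $a<1$ and $\beta>1/2$. In that region the regret is the product of the rolling quantile's error and the factor $m^{-1/2}$ paid to correct it. The rolling quantile is thus an optimal starting point, although reporting it unchanged loses a power of $T$.

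Two logarithmic questions remain open: the exact rate on the boundary, and whether adaptation requires the extra factor in Theorem 8. The results concern worst-case rates. We have not optimised the constants in the algorithms or evaluated them on data.

## Appendix A: Proofs for Section 3.2

### A.1 Proof of Lemma 1

If $a=0$, then $X\le1\le\sigma$ and there is nothing to prove. Let $a>0$ and $J=I^-$.

*Step 1: A tail bound.* We show that, for every $x$ and every $y>0$,
$$\mathbb P\bigl(|\hat F_J(x)-\mathbb E\hat F_J(x)|\ge y\bigr)\le C(e_n/y)^{1+\min(a,1)}. \tag{10}$$
Bounds of this kind are classical (Rio, 2017, Chapter 6), and the following short argument suffices.

Let $\zeta_s=\mathbf 1\{S_s\le x\}-F_s(x)$. Let $\mathcal F_s$ be the natural filtration of the scores, trivial for $s\le0$. Testing against the event on which the conditional expectation is positive gives
$$\mathbb E\bigl|\mathbb E(\zeta_s\mid\mathcal F_{s-j})\bigr|\le2\alpha_S(j).$$
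For an integer $\tau\ge1$, put $\Delta_s=\zeta_s-\mathbb E(\zeta_s\mid\mathcal F_{s-\tau})$, so that $|\Delta_s|\le1$. Conditioning on $\mathcal F_{s-j}$ shows that $\mathbb E\Delta_{s-j}\Delta_s$ vanishes for $j\ge\tau$ and has modulus at most $4\alpha_S(j)$ for $1\le j<\tau$. Apply Chebyshev's inequality to $\sum\Delta_s$ and Markov's inequality to the remainder:
$$\mathbb P\Bigl(\Bigl|\sum_{s\in J}\zeta_s\Bigr|\ge z\Bigr)\le\frac{4n}{z^2}\Bigl(1+8\sum_{1\le j<\tau}\alpha_S(j)\Bigr)+\frac{4n\alpha_S(\tau)}z .$$
For $1\le z\le n$, take $\tau=\lceil z\rceil$. The right side is at most $Cnz^{-1-a}$ if $a<1$, at most $Cn(1+\log n)z^{-2}$ if $a=1$, and at most $Cnz^{-2}$ if $a>1$. With $z=ny$ this is (10). The cases $y<1/n$ and $y>1$ are trivial.

*Step 2: Inversion.* Write $q=q_{\min I}$. By Assumption 1, $\mathbb E\hat F_J$ is uniformly within $Ld_n$ of $F_{\min I}$. If $X>y$, then $Q_J(p+\gamma)>q+y$ or $Q_J(p-\gamma)<q-y$.

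In the first case $q+y<1$ and $\hat F_J(q+y)<p+\gamma$, whereas $\mathbb E\hat F_J(q+y)\ge p+\underline fy-Ld_n$. In the second case $q-y>0$ and $\hat F_J(q-y)\ge p-\gamma$, whereas $\mathbb E\hat F_J(q-y)\le p-\underline fy+Ld_n$.

For $y\ge C_1\sigma$ with $C_1$ large, either case requires a deviation of at least $\underline fy/2$. By (10),
$$\mathbb P(X>y)\le C(\sigma/y)^{1+\min(a,1)}\qquad(y\ge C_1\sigma).$$
Integrating $\mathbb P(X>y)$ against $2+\log_+(y/\sigma)$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Put $g_t=\xi_t(\tilde q_t)$ and $\Gamma_i=-\sum_t\phi_{i,t}g_t$, so that $\Gamma_i\le n_i$. Since $S_t\ge0$, we have $\ell_t(\hat q_t)\le\ell_t(\tilde q_t)$. The update (2) gives
$$\sum_tg_t(\tilde q_t-\bar q_t)=\int(V_{i,0}-V_{i,T})\,d\nu. \tag{11}$$
By convexity,
$$\sum_t[\ell_t(\hat q_t)-\ell_t(z_t)]\le\sum_tg_t(\tilde q_t-z_t)=\int(V_{i,0}+u_i\Gamma_i-V_{i,T})\,d\nu .$$
Wealth is positive, so $u_i\Gamma_i-V_{i,T}\le u_in_i$.

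For the other bound, use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ to obtain
$$V_{i,T}\ge V_{i,0}\exp(\eta_i\Gamma_i-\eta_i^2n_i). \tag{12}$$
Dropping the index and substituting $y=\eta\Gamma-\eta^2n$, we conclude that
$$u\Gamma-V_T\le u\eta n+\sup_y\Bigl(\frac u\eta y-V_0e^y\Bigr)\le u\eta n+\frac u\eta\log_+\frac u{\eta V_0}.\qquad ∎$$

### A.3 Proof of Proposition 3

By (11) and convexity, the total gain in wealth is at most
$$\sum_t[\ell_t(\bar q_t)-\ell_t(\tilde q_t)]\le\sum_t|S_t-\bar q_t|\le T^2 .$$
In both algorithms the total initial capital is at most $CT$. Each global bettor therefore ends with wealth at most $CT^2$. Applying (12) to both of them gives
$$\sqrt{\frac{\log T}T}\,\Bigl|\sum_tg_t\Bigr|-\log T\le\log(CT^2).$$
Since $S_t>0$, we have $g_t=\mathbf 1\{S_t\le\hat q_t\}-p$, and the claim follows. ∎

## Appendix B: Proof of the oracle inequality

We construct the comparator for Lemma 2 one level at a time. Fix $x\in[0,1)$, and put $b_t=\mathbf 1\{v_t>x\}$ and $\bar b_t=\mathbf 1\{\bar q_t>x\}$. When $b$ is constant on $I$, write $b_I$ for its value. All the objects below are step functions of $x$, so they are measurable.

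### B.1 Step 1: Votes

An interval $I\in\mathcal D$ with a predecessor *votes 1* if $\hat F_{I^-}(x)<p-\gamma_{|I|}$, that is, if $\min B_I>x$. It *votes 0* if $\hat F_{I^-}(x)\ge p+\gamma_{|I|}$, that is, if $\max B_I\le x$.

If $I$ does not vote, then $\min B_I\le x<\max B_I$, and projection onto $B_I$ does not change whether a point exceeds $x$. Hence $\bar b_t$ is the vote of the shortest voting interval containing $t$, whenever there is one.

### B.2 Step 2: Covering the errors of the anchor

Suppose that $b$ is constant on $I^-\cup I$. Call $I$ *correct* if it votes $b_I$, and *contrary* if it votes $1-b_I$. All other intervals are neither.

Let $\mathcal J$ consist of the maximal members, under inclusion, of $\{I^-:I\text{ is contrary}\}$. These are dyadic intervals, so they are disjoint. For $J\in\mathcal J$, let $J^+$ be the contrary interval whose predecessor is $J$. Every contrary $I$ has $I^-\subseteq J$ for some $J\in\mathcal J$, and then $I\subseteq J\cup J^+$.

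Cut each interval of $\mathcal D_m$ that is not correct into its maximal subintervals in $\mathcal D$ on which $b$ is constant. Let $\mathcal U$ be the family of these pieces. Finally, let $\mathcal C$ consist of the maximal members of
$$\mathcal U\cup\mathcal J\cup\{J^+:J\in\mathcal J\}.$$
The members of $\mathcal C$ are disjoint, and $b$ is constant on each.

We claim that $\mathcal C$ covers every $t\le T$ with $\bar b_t\ne b_t$. Let $t\in I\in\mathcal D_m$. If $I$ is not correct, then $\mathcal U$ covers $t$. If $I$ is correct, the shortest voting interval $I'\ni t$ lies in $I$, and its predecessor lies in $I^-\cup I$. So $b$ is constant on $I'$ and its predecessor. By Step 1, $I'$ votes $\bar b_t=1-b_t$. It is therefore contrary and lies in some $J\cup J^+$. This proves the claim.

### B.3 Step 3: The comparator

Define
$$w_t(x)=\bar b_t+\sum_{I\in\mathcal C}\mathbf 1_I(t)(b_I-\bar b_t)+\sum_{J\in\mathcal J}(1-2b_J)\mathbf 1_J(t). \tag{13}$$
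By Step 2, the first two terms add up to $b_t$. Thus $w_t=1-b_t$ on the members of $\mathcal J$, and $w_t=b_t$ elsewhere. Since each $J^+$ votes $1-b_J$,
$$\sum_t(w_t-b_t)\xi_t(x)=\sum_{J\in\mathcal J}(1-2b_J)\,|J|\bigl(\hat F_J(x)-p\bigr)\le-9\sqrt{\log T}\sum_{J\in\mathcal J}\sqrt{|J|}.$$

Put $z_t=\int_0^1w_t(x)\,dx$. Because $w_t$ takes values in $\{0,1\}$ and $\xi_t$ is nondecreasing,
$$\int_0^{z_t}\xi_t\le\int_0^1w_t\xi_t,\qquad\text{while}\qquad\int_0^{v_t}\xi_t=\int_0^1b_t\xi_t .$$
By (1), it follows that
$$\sum_t[\ell_t(z_t)-\ell_t(v_t)]\le-9\sqrt{\log T}\int_0^1\sum_{J\in\mathcal J}\sqrt{|J|}\,dx. \tag{14}$$

### B.4 Step 4: Cancellation

We have $\int_0^1\bar b_t\,dx=\bar q_t$. So (13) represents $z_t$ in the form required by Lemma 2, with coefficients in $\{0,1\}$. At level $x$ it uses one bettor for each member of $\mathcal C$ and one for each member of $\mathcal J$.

For a bettor on $I$ with coefficient $1$, the minimum in Lemma 2 is at most $3\sqrt{|I|\log T}$. If $|I|<4\log T$, this follows from the first entry of the minimum. Otherwise $\eta=\sqrt{\log T/|I|}$, and it follows from the second entry and $\log(T/\eta)\le2\log T$.

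The total initial capital is at most $4|\mathcal D|/T+2\le18$. Each $J\in\mathcal J$ accounts for at most three bettors: two on $J$ and one on $J^+$. Hence
$$\sum_t[\ell_t(\hat q_t)-\ell_t(z_t)]\le18+3\sqrt{\log T}\int_0^1\Bigl(\sum_{I\in\mathcal U}\sqrt{|I|}+3\sum_{J\in\mathcal J}\sqrt{|J|}\Bigr)dx .$$
Adding (14) cancels the terms in $\mathcal J$:
$$\sum_t[\ell_t(\hat q_t)-\ell_t(v_t)]\le18+3\sqrt{\log T}\int_0^1\sum_{I\in\mathcal U}\sqrt{|I|}\,dx. \tag{15}$$

### B.5 Step 5: Integration over levels

An interval $I\in\mathcal D_m$ with a predecessor is correct whenever $x$ lies outside the convex hull of $B_I\cup\{v_t:t\in I^-\cup I\}$. So every $I\in\mathcal D_m$ belongs to $\mathcal U$ for a set of levels of measure at most $D_I$.

A shorter interval belongs to $\mathcal U$ only if $b$ is nonconstant on its parent $I'$. This happens for a set of levels of measure $\operatorname{osc}_{I'}v$. The two children of $I'$ therefore contribute at most $\sqrt{2|I'|}\,\operatorname{osc}_{I'}v$ to the integral in (15). Summing these contributions gives (9). ∎
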